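# Per-Example Gradient Regularization Needs Nearly as Many Samples as Noise Patches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meng, Cao and Zou (2023) proved that per-example gradient regularization (PEGR) lets a two-layer squared-ReLU CNN learn a weak signal from polylogarithmically many samples when each input has one Gaussian noise patch. We study how far this extends to general noise with $P$ patches. For every large $n$, we construct noise with $P=n^{1+o(1)}$ patches that is independent of the label and orthogonal to the signal. On $n$ samples, gradient flow with PEGR from small Gaussian initialization fits the training set and has test error at least $1/2-1/n$. The same distribution defeats every penalty strength in a wide range, even at polylogarithmic width. The exponent is optimal, because PEGR succeeds against every polynomially bounded noise of this kind with $P\le n^{1-\Omega(1)}$. In our example, the penalty itself makes a filter compute a Reed–Muller encoding of the training labels, which the noise patches then decode with small per-example gradients.

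## 1 Introduction

Gradient regularization adds a squared gradient norm to the training loss (Barrett and Dherin, 2021; Smith et al., 2021). Meng, Cao and Zou (2023) analyzed its per-example version in the signal-noise model of Cao et al. (2022). They showed that polylogarithmically many samples suffice, even when the noise is far stronger than the signal. Memorizing a large noise patch produces a large gradient on the example that contains it, and the penalty prevents this.

That explanation seems to need neither Gaussian noise nor a single noise patch. Matrix concentration even suggests a logarithmic sample size for all label-independent noise orthogonal to the signal (Section 4.1). We show that this prediction fails by an exponential factor. Our contributions are as follows.

1. We construct a noise distribution with $n^{1+o(1)}$ patches on which PEGR memorizes $n$ samples and predicts at chance level. The result describes the actual trajectory from random initialization. It holds simultaneously for all penalty strengths in its range, so data-dependent tuning within that range does not help.
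2. We prove that $\tilde O(P/\kappa^2)$ samples suffice for every bounded noise distribution, where $\kappa$ is the normalized penalty strength. Hence the exponent of $P$ in the lower bound cannot be improved.
3. We identify the mechanism. A filter that stores the labels in a locally decodable code can serve all examples at once, as a signal does. Small per-example gradients therefore do not prevent fast memorization.

Section 2 gives the setting, Section 3 the theorems, and Section 4 the construction and the main steps. Section 5 discusses what remains open. The appendices contain the proofs.

### 1.1 Additional related work

**Regularization in signal-noise models.** Guarantees at low signal-to-noise ratio are also known for sharpness-aware minimization (Chen et al., 2023) and label noise gradient descent (Huang et al., 2025), both under Gaussian noise. Liang et al. (2026) show that flat interpolating convolutional networks exist when every example has a patch that can be isolated. That is an existence result and does not concern a penalized trajectory. We know of no earlier sample lower bound for PEGR that is polynomial in $P$.

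**Overfitting in stochastic convex optimization.** Feldman (2016) used codes to construct bad empirical minimizers. Amir et al. (2021), Schliserman et al. (2024), Livni (2024), and Burla and Livni (2026) proved lower bounds for gradient methods. The idea of recording the sample in the iterate comes from this line of work. There the loss may be any Lipschitz convex function, and is typically built from a maximum over exponentially many codewords. Here the network, loss and initialization are prescribed, and only $n^{1+o(1)}$ input patches can be chosen.

**Codes, circuits and chaining.** We use the classical line decoder for Reed–Muller codes, which is smooth in the sense of Katz and Trevisan (2000). Briët et al. (2012) used locally decodable codes to build counterexamples in Banach space theory. Abbe and Sandon (2020) made gradient methods emulate circuits by designing the architecture and initialization. Our parity circuit uses folding as in Telgarsky (2016). Our upper bound is related to optimistic rates (Srebro et al., 2010) and offset Rademacher complexity (Liang et al., 2015).

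### 1.2 Notation

Write $t_+=\max\{t,0\}$ and $\sigma(t)=t_+^2$. The letter $C$ denotes absolute constants, and $\tilde O$ hides logarithmic factors. Asymptotic notation refers to $n\to\infty$, with the constant $\alpha$ below fixed. A bar denotes an average over the training set.

## 2 Problem Setting

**Definition 2.1 (Data model).** Let $\mu_1,\dots,\mu_R\in\mathbb R^d$ be orthonormal. A *noise law* is a distribution of tuples $\xi=(\xi^{(1)},\dots,\xi^{(P)})$ of vectors orthogonal to all these signals. To generate $(x,y)$, independently draw:

1. a uniform label $y\in\{\pm1\}$;
2. a uniform signal $\mu\in\{\mu_1,\dots,\mu_R\}$;
3. a tuple $\xi$ from the noise law.

The patches of $x$ are $x^{(0)}=y\mu$ and $x^{(p)}=\xi^{(p)}$ for $p\in[P]$.

After rescaling, the model of Meng et al. is the case $R=P=1$ with Gaussian noise. The case $R=1$ is our main interest.

**Two-layer CNN.** We use their network and objective. With $\ell(t)=\log(1+e^{-t})$, let

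$$f(W,x)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m\sum_{p=0}^P j\,\sigma(\langle w_{j,r},x^{(p)}\rangle),\qquad L_S(W)=\frac1n\sum_{i=1}^n\ell(y_if(W,x_i)),$$

$$\tilde L(W)=L_S(W)+\frac{\lambda}{2n}\sum_{i=1}^n\|\nabla_W\ell(y_if(W,x_i))\|_F^2 .$$

The noise enters only through the function $\phi_\xi(w)=\sum_p\sigma(\langle w,\xi^{(p)}\rangle)$. The entries of $W(0)$ are independent $N(0,\sigma_0^2)$. Put

$$\kappa=\lambda/m,\qquad \Lambda=\log(1/\sigma_0).$$

We study the gradient flow $\dot W\in-m\,\partial\tilde L(W)$, where $\partial$ is the Clarke subdifferential. Time $t$ corresponds to $mt/\eta$ gradient steps of small size $\eta$. The penalty is switched off at a time $T_c\le\infty$. All statements hold for every solution of the flow.

Away from activation boundaries, the flow is

$$\dot w_{j,r}=\frac1n\sum_{i=1}^n\big(jy_ia_iH_i-\kappa b_iH_i^2\big)w_{j,r},\qquad H_i=\sum_{p:\langle w_{j,r},x_i^{(p)}\rangle>0}x_i^{(p)}x_i^{(p)\top}.\tag{1}$$

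Here $a_i=2|\ell_i'|(1+\lambda\ell_i''\|\nabla_Wf(W,x_i)\|_F^2)$ and $b_i=4\ell_i'^2$, with the derivatives of $\ell$ evaluated at $y_if(W,x_i)$. Both weights equal $1$ at $W=0$, and always $0\le b_i\le2a_i$.

## 3 Main Results

**Condition 3.1.** Fix a constant $\alpha\in(0,1/3)$ and let $T^*=n^{\log n}$. Suppose that:

1. The width satisfies $\log^2n\le m\le n^{\log n}$.
2. The initialization satisfies $n^\alpha\le\Lambda\le n$.
3. The number of signals satisfies $1\le R\le\sqrt n$.
4. The penalty satisfies $0\le\kappa\le\min\{1,Rn^{-\alpha}\}$, and $T_c\ge R\Lambda/10$.

Meng et al. use $\kappa=o(1/m)$ and $T_c=(1+o(1))\Lambda$. Such a schedule is covered whenever $m\ge n^\alpha$.

**Theorem 3.2 (Lower bound).** For every sufficiently large $n$ there is a noise law, depending only on $n$, with

$$P\le n\exp\big(C\sqrt{\log n}\,\log\log n\big)$$

patches. It lives in a subspace of dimension at most $P$ and satisfies $\sum_p\|\xi^{(p)}\|^2\le n^C$. Under Condition 3.1, with probability at least $1-1/n$, the following hold simultaneously for all permitted $\kappa$ and $T_c$.

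1. **The training set is fitted.** For every $\varepsilon\in[R\Lambda/T^*,1/n]$, some $t\le R\Lambda/\varepsilon$ has $L_S(W(t))\le\varepsilon$.
2. **The signal is not learned.** For all $t\le T^*$, every filter and every signal satisfy $|\langle w_{j,r}(t),\mu\rangle|\le\sigma_0^{0.9}$.
3. **The test error is at chance level.** For all $t\le T^*$ with $L_S(W(t))\le1/2$,
$$\mathbb P\big(yf(W(t),x)<0\big)\ge\tfrac12-\tfrac1n .$$

The next theorem shows that substantially fewer patches cannot cause this failure.

**Theorem 3.3 (Upper bound).** Let $R=1$, $0<\kappa\le1/4$, $T_c=\infty$ and $0<\varepsilon\le1/2$. Take any noise law with $\sum_p\|\xi^{(p)}\|^2\le B$ almost surely, where $B\ge1$. Suppose that $n\ge2$ and

$$n\ge C\kappa^{-2}(P+\log n)\log^2n,\qquad m\ge C\log n,\qquad \Lambda\ge C\kappa^{-1}\big(\log(mndB)+\varepsilon^{-1}\big).$$

With probability at least $1-1/n$, there is a time $t\le C\Lambda$ at which $L_S(W(t))\le\varepsilon$ and the test error is zero.

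To compare the theorems, take $R=1$, $\kappa=n^{-\alpha}$, $\Lambda=n^{2\alpha}$ and polynomially bounded $m,d,B$. The same algorithm succeeds against every noise law with $P\le n^{1-3\alpha}$ and fails against one with $P=n^{1+o(1)}$. Since $\alpha$ is arbitrary, the critical exponent is one.

**Remark 3.4.** If $R\ge n^\alpha$, Theorem 3.2 covers every $\kappa\in[0,1]$. For $\kappa>1$, equation (1) with $a_i=b_i=1$ shrinks the signal itself. If $R=1$, the theorem does not cover $n^{-\alpha}<\kappa<1$. Our mechanism cannot cover this whole interval. With $a_i=b_i=1$, a sample contributes at most $1/(4\kappa)$ to the growth rate of any direction, and the signal attains this value at $\kappa=1/2$.

## 4 Overview of Proof Technique

### 4.1 Why is a code needed?

Near the origin, a positive filter is driven by $\frac1n\sum_i(y_iH_i-\kappa H_i^2)$. For fixed symmetric matrices $H_i$, the matrix Laplace transform method (Tropp, 2012) gives

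$$\mathbb E\operatorname{tr}\exp\Big(2\kappa\sum_i(y_iH_i-\kappa H_i^2)\Big)\le d .$$

So if the noise activation patterns were independent of the labels, noise could grow only at rate $O(\log d/(\kappa n))$, whatever its magnitude. A single signal grows at rate about $(1-\kappa)/2$.

A counterexample must therefore store the labels in the activation pattern. Each example must also read its own label with a small gradient, so the reading has to be spread over the whole filter. Locally decodable codes allow this. The main difficulty is to make a randomly initialized filter find the right codeword and stay there.

### 4.2 The noise law

Let $\nu=\lceil\sqrt{\log n}\rceil$, and let $q$ be the least power of two with $q^{\nu-24}\ge n(2\nu)^\nu$. Set

$$N=q^\nu,\quad K=nq^{24},\quad\gamma=q^{-4},\quad\delta=q^{-12},\quad \epsilon_1=e^{-q},\quad\epsilon_2=e^{-q^2},\quad\epsilon_3=e^{-q^3}.$$

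Then $\log q\sim\sqrt{\log n}$ and $K\le N\le nq^{24}(4\nu)^\nu$. In particular, $q$ exceeds every fixed power of $\log n$, and every fixed power of $q$ is $n^{o(1)}$.

Appendix B defines a binary linear code $c:\{0,1\}^K\to\{0,1\}^N$. For $z=(z_0,\dots,z_N)$, write $\zeta=z_0/\sqrt N$. For a message $\omega$, define

$$z^\omega=(\sqrt N,c(\omega)),\qquad\mathcal C_\omega=\{z:\ |z_p-c(\omega)_p\zeta|<\zeta/(4q)\text{ for all }p\in[N]\}.$$

**Lemma 4.1 (Decoder).** For each $k\in[K]$ there is a function $\psi_k(z)=\sum_\iota c_\iota\sigma(\langle g_\iota,z\rangle)$, with $O(qN)$ terms and real coefficients, such that:

(a) $|\psi_k(z)|\le\|z\|^2$ and $\sum_\iota|c_\iota|\langle g_\iota,z\rangle^2\le Cq^3\|z\|^2$ for all $z$.

(b) $\psi_k(z)=(2\omega_k-1)\|z\|^2$ on $\mathcal C_\omega$, for every $\omega$.

(c) Let $z^0$ be standard Gaussian, conditioned on $|z^0_0|\le1$. With probability $1-o(1)$, $\|\nabla\psi_k(z)\|\le n^{-1/7}$ for all $k$ and all $\|z-z^0\|\le1$.

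Call $x\in\mathbb R^K\subset\mathbb R^{N+1}$ *admissible* if $1/2\le\|x\|_1\le2n$ and no entry lies in $(0,1/2)$. Its message is $\omega_k=\mathbf 1\{x_k>0\}$.

**Lemma 4.2 (Encoder).** There are $D=O(\log n)$ maps on $\mathbb R^{N+1}$ of the form

$$E_l(h)=\sum_{(g,g')\in\mathcal G_l}\langle g,h\rangle_+\,g',\qquad|\mathcal G_l|=O(N),\quad\|g\|,\|g'\|\le n^2,$$

such that:

(a) $E_D\circ\dots\circ E_1(x)=\frac{\|x\|_1}{4n}z^\omega$ for every admissible $x$ with message $\omega$.

(b) If $z\in\mathcal C_\omega$ and $\|z\|>n\|h\|$, then $\langle g,h\rangle<\langle g',z\rangle$ for all $(g,g')\in\mathcal G_D$.

**Definition 4.3 (Noise law).** A random *type* is a *writer* $k\in[K]$, each with probability $1/(2K)$, or a *helper* $l\in[D]$, each with probability $1/(2D)$. The noise space is an orthogonal sum of blocks. Each block assigns a function to each type.

* A *code block of scale $s$* has coordinates $u,v\in\mathbb R$ and $h=(h_0,\dots,h_D)$, with $h_l\in\mathbb R^{N+1}$ and $z=h_D$. Its functions are
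$$\text{writer }k:\quad s\big[\|h\|^2+\gamma\psi_k(z)+\epsilon_1\sigma(u-v+h_{0,k})\big],$$
$$\text{helper }l:\quad s\Big[\|h\|^2+\frac{v^2}q+\epsilon_1\sum_{(g,g')\in\mathcal G_l}\sigma\big(\langle g,h_{l-1}\rangle-\langle g',h_l\rangle\big)\Big].$$
* A *plain block* has coordinates $o\in\mathbb R^K$. Writer $k$ has the function $n^2o_k^2/8$, and helpers have the zero function.

Take one group of $q^{25}$ plain blocks. For each integer power $s$ of $1+\delta$ in $[\gamma/8,n^2]$, take one group of $q^{25}$ code blocks of scale $s$.

In each block, independently draw one *main* type with coefficient $1$, and $q^{64}$ *faint* types with independent coefficients uniform on $[0,\epsilon_3]$. Let $\phi_\xi$ be the resulting weighted sum over all blocks.

Appendix B realizes $\phi_\xi$ with $P=q^{104}N$ patches. The scales accommodate an unknown $\kappa$, and the plain blocks handle $\kappa<n^{-2}$. The faint types are used only to bound the test error.

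### 4.3 A three-stage analysis for Theorem 3.2

The following propositions assume Condition 3.1 and hold on the event of Appendix C, which does not depend on $\kappa$ or $T_c$. Let $\kappa\ge n^{-2}$ and define

$$\tau^*=\frac{\gamma}{4(1+\gamma^2/2)},\qquad\Gamma=\frac{\gamma\tau^*}{4\kappa},\qquad T_0=\frac{(1-3\delta^2)\Lambda}{\Gamma}.$$

Condition 3.1 gives $\Gamma\ge q^{-9}$ and $R\Gamma\to\infty$. Thus $T_0=o(R\Lambda)$ and $T_0<T_c$. Choose a scale $s$, called *matched*, such that $\tau=\kappa s$ satisfies

$$1-3\delta\le\tau/\tau^*\le1-\delta .$$

**Stage 1.** No direction grows noticeably faster than $\Gamma$, so the weights $a_i,b_i$ stay close to one.

**Proposition 4.4.** For $t\le T_0$, we have $\|W(t)\|_F\le\epsilon_3$.

**Stage 2.** Early in this period, the penalty erases the random initialization of $h$. The coordinate $v$ decays much more slowly and acts as a timer. When it falls below $u$, the writers copy the labels into $h_0$, and the penalty on the helpers evaluates the encoder. Let $w'=(u,v,h_0,\dots,h_{D-1})$. Call a sample *isolated* in a block if its main type is a writer type that is no other sample's main type.

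**Proposition 4.5.** For each sign $j$ and each matched block, there are a filter of sign $j$, a message $\omega$ and a time $t\le q^7/s$ at which
$$z\in\mathcal C_\omega,\qquad\|z\|=n^2\sigma_0,\qquad\|w'\|\le10\sigma_0 .$$
Every isolated sample $i$ of type $k$ satisfies $2\omega_k-1=jy_i$.

**Stage 3.** The encoder now disconnects, and $z$ moves exactly along a ray. These codewords keep growing, on average, while training loss remains. Their norms are bounded, which limits the total weight available for learning the signal.

**Proposition 4.6.** If $\kappa\ge n^{-2}$, then $\int_{T_0}^{T^*}\bar a\,dt=O(\gamma\Lambda)$. If $\kappa<n^{-2}$, then $\int_0^{T^*}\bar a\,dt=O(\Lambda/n)$.

### 4.4 The inequality behind Theorem 3.3

**Lemma 4.7.** Fix noise functions $\phi_1,\dots,\phi_n$, each with at most $P$ patches. With probability at least $1-1/(2n)$ over independent uniform signs $y_i$, every $\|w\|\le1$ satisfies

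$$\Big|\sum_iy_i\phi_i(w)\Big|\le C\sqrt{P+\log n}\,\log n\,\Big(\sum_i\|\nabla\phi_i(w)\|^2\Big)^{1/2}.$$

The sum on the right is the quantity that PEGR penalizes. The lemma therefore bounds the growth rate of the noise independently of its magnitude.

## 5 Conclusion and Future Work

The polylogarithmic sample size of PEGR does not extend to general noise with many patches. In the regime studied here, the worst-case sample size is nearly linear in the number of patches.

The example is a worst-case, asymptotic construction, and we do not claim that natural data behave this way. Our results concern gradient flow, and the lower bound uses $\sigma_0\le\exp(-n^\alpha)$. Explicit step sizes, polynomially small initialization, and constant $\kappa$ with a single signal are left open.

## Appendix A: Calculation for the flow

Off finitely many hyperplanes, each $H_i$ is locally constant, and

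$$\nabla_{w_{j,r}}f(W,x_i)=\frac{2j}mH_iw_{j,r},\qquad\nabla_{w_{j,r}}\|\nabla_Wf(W,x_i)\|_F^2=\frac8{m^2}H_i^2w_{j,r}.$$

The chain rule gives (1). On the noise space $H_i=\frac12\nabla^2\phi_{\xi_i}$, so the dynamics do not depend on how $\phi_{\xi_i}$ is written as a sum of patches.

On the hyperplanes, $\partial\tilde L$ is the convex hull of limits of these gradients (Clarke, 1983, Theorem 2.5.1). Each velocity estimate below is convex in the velocity and continuous in $W$ on the open set where it is used. It therefore holds almost everywhere along every solution.

We use one further fact. If a locally Lipschitz function $F$ is definable in an o-minimal structure, then every solution of $\dot W\in-\partial F(W)$ satisfies $\frac d{dt}F(W)=-\|\dot W\|^2$ almost everywhere (Davis et al., 2020, Lemma 5.2 and Theorem 5.8). Our $\tilde L$ is locally Lipschitz and definable in the real exponential field. It is nonnegative, and switching off the penalty only lowers it. Cauchy–Schwarz gives

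$$\|W(t)-W(0)\|_F\le\sqrt{mt\,\tilde L(W(0))}.\tag{2}$$

In particular, solutions exist for all time.

## Appendix B: Construction of the noise

### B.1 The code

Identify $[N]$ with $\mathbb F_q^\nu$. Choose $A\subset\mathbb F_q$ of size $\lceil q/(2\nu)\rceil$. Since $|A|^\nu\ge K$, we may identify $[K]$ with a subset of $A^\nu$.

Let $F_\omega$ be the polynomial of individual degrees less than $|A|$ that equals $\omega$ on $[K]$ and vanishes on the rest of $A^\nu$. Its total degree is less than $q/2$. Fix an $\mathbb F_2$-linear map $\pi:\mathbb F_q\to\mathbb F_2$ with $\pi(1)=1$, and put $c(\omega)_p=\pi(F_\omega(p))$. Then $c(\omega)=G\omega\bmod2$ for a binary matrix $G$.

A univariate polynomial of degree at most $q-2$ sums to zero over $\mathbb F_q$. Let $\mathcal M_k$ be the partition of $[N]$ into $\{k\}$ and the lines through $k$ with $k$ removed. Every $Q\in\mathcal M_k$ then satisfies

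$$|Q|\le q-1,\qquad\sum_{p\in Q}c(\omega)_p\equiv\omega_k\pmod2.\tag{3}$$

### B.2 Proof of Lemma 4.1

Define a step function $\chi$ as follows. On $(b-\frac12,b+\frac12)$, for an integer $b$, it equals $(-1)^{b+1}$ if $0\le b<q$, equals $(-1)^b$ if $q\le b<2q$, and is zero otherwise. Then $\int\chi(t)\,dt=\int t\chi(t)\,dt=0$.

Write $\chi(t)=\sum_\theta c_\theta\mathbf 1\{t>\theta\}$. There are $2q+1$ thresholds, with $|\theta|<2q$ and $|c_\theta|\le2$. Compact support and the two vanishing integrals give

$$\sum c_\theta=\sum c_\theta\theta=\sum c_\theta\theta^2=0.$$

Set $\Theta(S,\zeta)=\sum_\theta c_\theta\sigma(S-\theta\zeta)$. These identities show that $\Theta$ and its gradient vanish when $|S|\ge2q|\zeta|$. Consequently $\|\nabla\Theta\|\le Cq^3|\zeta|$ everywhere. Also, $\partial_S^2\Theta=2\operatorname{sign}(\zeta)\chi(S/\zeta)$ almost everywhere.

With $S_Q=\sum_{p\in Q}z_p$, define

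$$\Psi(S,\zeta,t)=\tfrac12\big[\Theta(S+t,\zeta)+\Theta(S-t,\zeta)-2\Theta(S,\zeta)\big],$$

$$\psi_k(z)=64\sum_{Q\in\mathcal M_k}\sum_{p\in Q}\big[\Psi(S_Q,\zeta,z_p/8)+\Psi(S_Q,\zeta,\zeta/8)\big].$$

This has $O(qN)$ terms.

(a) Since $|\partial_S^2\Theta|\le2$, we have $|\Psi|\le t^2$. Hence $|\psi_k|\le\sum_{p=1}^N(z_p^2+\zeta^2)=\|z\|^2$. Each pair $(Q,p)$ contributes $O(q)$ terms with bounded coefficients and squared arguments $O(q\|z_Q\|^2+q^2\zeta^2)$. Summing gives the second bound.

(b) On $\mathcal C_\omega$, let $b=\sum_{p\in Q}c(\omega)_p$. Then $|S_Q-b\zeta|<\zeta/4$, and both values of $t$ satisfy $|t|\le\zeta/4$. By (3), $\partial_S^2\Theta=2(2\omega_k-1)$ between $S_Q-t$ and $S_Q+t$. Thus $\Psi=(2\omega_k-1)t^2$, which proves the claim.

(c) Call $Q$ *marginal* if one of the forms $S_Q$ or $S_Q\pm z_p/8$, with $p\in Q$, has modulus at most $N^{-1/3}$ at $z^0$. This has probability $O(|Q|N^{-1/3})$, independently over $Q\in\mathcal M_k$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every $\mathcal M_k$ has $O(N^{2/3})$ marginal sets.

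Let $\|z-z^0\|\le1$, so $|\zeta|\le2/\sqrt N$. If a non-marginal $Q$ contributes to $\nabla\psi_k(z)$, one of its forms has moved by at least $N^{-1/3}/2$. This forces $\|z_Q-z_Q^0\|^2\ge N^{-2/3}/(16q)$. Hence only $J=O(qN^{2/3})$ sets contribute.

Each of them contributes $O(q^4|\zeta|)$ to each of its own coordinates, and $O(q^4|\zeta|/\sqrt N)$ to coordinate $0$. Therefore

$$\|\nabla\psi_k(z)\|\le Cq^4|\zeta|\big(\sqrt{qJ}+J/\sqrt N\big)\le Cq^6N^{-1/6}\le n^{-1/7}.\qquad\square$$

### B.3 Proof of Lemma 4.2

Linear maps and absolute values have the required form, because $t=t_+-(-t)_+$ and $|t|=t_++(-t)_+$.

The first layer keeps $x$ and stores $\beta=\|x\|_1/(4n)\le1/2$ in coordinate $0$. Intermediate layers preserve this coordinate. The second layer computes

$$h_p=\sum_kG_{pk}\big[(x_k)_+-(x_k-\beta)_+\big]=\beta\sum_kG_{pk}\omega_k .$$

It needs only $O(K)$ terms, whose output vectors are signed columns of $G$. Now $h_p/\beta$ is an integer in $[0,4n]$ with parity $c(\omega)_p$.

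For $b=\lceil\log_24n\rceil,\dots,1$, apply $h_p\mapsto|h_p-2^b\beta|$. Each step preserves the parity of $h_p/\beta$, and afterwards $h_p/\beta\in\{0,1,2\}$. The next layer, $h_p\mapsto\beta-|h_p-\beta|$, produces $\beta c(\omega)_p$.

The last layer uses the pairs $(e_p,\ e_p+e_0/\sqrt N)$ and $(e_0-e_p,\ e_0/\sqrt N)$ for $p\in[N]$. Its output is $\beta z^\omega$, which proves (a). For $z\in\mathcal C_\omega$, these pairs satisfy $\langle g',z\rangle\ge\zeta/2\ge\|z\|/(4\sqrt N)$ and $\langle g,h\rangle\le\sqrt2\|h\|$. Since $4\sqrt{2N}<n$, (b) follows. $\square$

### B.4 Realization by patches

In each function of Definition 4.3, replace every negative term using $-\sigma(t)=\sigma(-t)-t^2$. By Lemma 4.1(a) and $\gamma=q^{-4}$, the resulting quadratic part is positive semidefinite. Diagonalize it and use $t^2=\sigma(t)+\sigma(-t)$. Positive coefficients can be absorbed into the patches.

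Each function thus needs $O(qN)$ patches of polynomial norm. There are at most $q^{38}$ blocks, each of dimension $O(DN)$. Padding with zero patches, we can take $P=q^{104}N$. This gives the size bounds in Theorem 3.2.

## Appendix C: Concentration inequalities

Discard the coordinates outside the signals and the blocks, since they never move or affect the output. Below, a sample's type means its main type. A writer that is not isolated is called *colliding*.

**Lemma C.1.** With probability at least $1-1/n$, the following hold.

1. In every block, let $I$ be the set of all writers, or the set of helpers of one type. Then $||I|-\mathbb E|I||\le n^{3/5}$ and $|\sum_{i\in I}y_i|\le n^{3/5}$.
2. In every block, each writer type occurs at most $\log n$ times, and at most $\delta^2n$ samples collide.
3. In every group of blocks, each sample is a helper in a fraction $\frac12+o(\delta)$ of the blocks and is isolated in a fraction $\frac12+o(\delta)$.
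4. Each signal occurs in at most $2n/R$ samples.
5. All initial coordinates have modulus at most $\sigma_0\log^2n$. For each sign $j$ and each plain coordinate, some filter of that sign starts with modulus at least $\sigma_0$ there.
6. For each sign $j$ and each code block, some filter of that sign is *good*. This means that initially $u/\sigma_0\in[1,2]$, $v/\sigma_0\in[4,5]$, and $z/\sigma_0$ satisfies the conclusion of Lemma 4.1(c).

*Proof.* Items 1 and 4 follow from Chernoff bounds.

For item 2, a given type occurs more than $\log n$ times with probability at most $(n/K)^{\log n}$. The number of colliding samples has mean at most $\delta^2n/4$ and changes by at most two when one type changes. McDiarmid's inequality applies.

For item 3, the blocks are independent, and the two probabilities are $1/2$ and $1/2-O(\delta^2)$. By Hoeffding's inequality, a deviation of $\delta q^{-1/4}$ has probability at most $2e^{-2\sqrt q}$.

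The first part of item 5 is a Gaussian tail bound. For the remaining claims, each filter succeeds independently with probability bounded below, and $m\ge\log^2n$. After union bounds, the total failure probability is $n^{-\omega(1)}$. $\square$

On this event, $\|W(0)\|_F\le\sigma_0e^q$ and $\tilde L(W(0))\le1$. By (2),

$$\|W(t)\|_F\le e^q\qquad\text{for }t\le T^*.\tag{4}$$

## Appendix D: Analysis for the lower bound

Let $M=n^{C_0}$, where $C_0$ is a large absolute constant. We use $M$ to bound the Lipschitz constants of the maps $E_l$ and the other polynomial factors in the construction.

While $\|W\|_F\le\epsilon_3$, we have $a_i,b_i=1+O(M\epsilon_3)$. Replacing these weights by one and dropping the faint types changes the velocity of any block component $w$ by $O(M\epsilon_3\|w\|)$.

### D.1 Stage 1: Proof of Proposition 4.4

Work until $\|W\|_F$ first reaches $\epsilon_3$. Make the replacement above and also drop the $\epsilon_1$ terms. This changes the logarithmic growth rate of $\|W\|_F$ by $O(M\epsilon_1)=o(\delta^2\Gamma)$.

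The matrices $H_i$ now split into the following parts: each signal direction, each plain coordinate, and the parts $u$, $v$, $(h_0,\dots,h_{D-1})$ and $z$ of each code block. For a unit vector $w$ in one part, $\|H_iw\|\ge\langle w,H_iw\rangle$. The growth rate of that part is therefore at most

$$\frac1n\sum_i\big(jy_i\langle w,H_iw\rangle-\kappa\langle w,H_iw\rangle^2\big).\tag{5}$$

For a signal, (5) is at most $2/R\le\Gamma$. For $u$, it is zero. For the other parts except $z$, the quadratic form is constant on a set $I$ and zero elsewhere. Here $I$ consists of all samples, all helpers, or the writers of one type. By Lemma C.1, (5) is then at most

$$\frac{(\sum_{i\in I}y_i)^2}{4\kappa n|I|}\le\frac{n^{-1/2}}\kappa\le\Gamma .$$

For $z$ in a block of any scale $s$, put $\tau=\kappa s$ and $\langle w,H_iw\rangle=s\eta_i$. Helpers have $\eta_i=1$, and writers have $|\eta_i-1|\le\gamma$ by Lemma 4.1(a). If $\tau>1/3$, then (5) is at most $s(|\bar y|+\gamma-\tau(1-\gamma)^2)<0$. Otherwise, each writer's term is maximized at $\eta_i=1+\gamma jy_i$. At these values, (5) equals

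$$\frac\tau\kappa\Big[\frac\gamma2-\tau\Big(1+\frac{\gamma^2}2\Big)+O(n^{-1/3})\Big].\tag{6}$$

Maximizing over $\tau$ bounds (6) by $\Gamma(1+o(\delta^2))$. Hence, for $t\le T_0$,

$$\|W(t)\|_F\le\exp\big(q-\Lambda+(1+\delta^2)\Gamma t\big)\le\exp(q-2\delta^2\Lambda)<\epsilon_3.\qquad\square$$

### D.2 Stage 2: Proof of Proposition 4.5

Fix $j$, a matched block and a good filter. In this subsection, measure its block component $w$ in units of $\sigma_0$ and time in units of $1/s$. Let $t_1$ be the smaller of $q^7$ and the first time at which $\|z\|=n^2$. Since $sT_0\sim4\Lambda/\gamma\gg q^7$, Proposition 4.4 applies on $[0,t_1]$.

**The equations.** Define

$$\rho=\tau-j\bar y,\qquad\rho'=\frac1n\sum_{\text{helpers}}\Big(\frac\tau{q^2}-\frac{jy_i}q\Big),$$

$$\pi_l=\frac1n\sum_{\text{helpers of type }l}(2\tau-jy_i),\qquad x_k=\sum_{\text{writers of type }k}(jy_i-\tau).$$

By Lemma C.1, $\rho\sim\tau$, $\rho'\sim\tau/(2q^2)$ and $\pi_l\sim\tau/D$. Each $x_k$ is an integer minus a number in $[0,\tau\log n]$, and isolated samples exist. Thus $x$ is admissible. Its message $\omega$ satisfies $2\omega_k-1=jy_i$ for every isolated sample $i$ of type $k$.

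Now expand (1). The coupling term of a writer of type $k$ exerts on $h_{0,k}$ the force

$$\epsilon_1(jy_i-\tau)(u-v)_++O\big(\epsilon_1|h_{0,k}|+\epsilon_1^2(u-v)_+\big).$$

For helper $l$, let $U_l$ be half the Hessian of its sum over $\mathcal G_l$. This matrix is supported on $(h_{l-1},h_l)$, and it contributes $\epsilon_1(jy_i-2\tau)U_lw-\tau\epsilon_1^2U_l^2w$. The $h_l$ component of $U_lw$ is $-E_l(h_{l-1})+O(M\|h_l\|)$.

Put $h_{-1}=(u-v)_+$, $E_0(h_{-1})=h_{-1}x$, $\pi_0=1/n$ and $h_{D+1}=0$. Summing over the samples gives

$$\dot u=O(M\epsilon_1\|w\|),\qquad\dot v=-\rho'v+O(M\epsilon_1\|w\|),\tag{7}$$

and, for $0\le l\le D$,

$$\begin{aligned}\dot h_l={}&-\rho h_l+\epsilon_1\pi_lE_l(h_{l-1})+\mathbf 1\{l=D\}\,\mathcal D\\&+O\big(M[\epsilon_1^2\|h_{l-1}\|+\epsilon_1\|h_l\|+\epsilon_1\|h_{l+1}\|+\epsilon_3\|w\|]\big).\end{aligned}\tag{8}$$

The decoder term is

$$\mathcal D=\frac1n\sum_{\text{writers}}\big[(jy_i-2\tau)\gamma V_i-\tau\gamma^2V_i^2\big]z,\qquad V_i=\tfrac12\nabla^2\psi_{k_i}(z),$$

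where $k_i$ is the type of sample $i$. Lemma 4.1(a) gives $\|\mathcal D\|\le\gamma\max_k\|\nabla\psi_k(z)\|\le\|z\|/2$.

On $\mathcal C_\omega$, Lemma 4.1(b) gives $-\rho z+\mathcal D=\hat\Gamma z$, where

$$\hat\Gamma=\frac1n\sum_i(jy_i\eta_i-\tau\eta_i^2),\qquad\eta_i=\begin{cases}1&\text{for helpers},\\1+\gamma(2\omega_{k_i}-1)&\text{for writers}.\end{cases}\tag{9}$$

These are the maximizing values used in (6), except on at most $\delta^2n$ colliding samples. Therefore

$$s\hat\Gamma=\Gamma\big[1-(1-\tau/\tau^*)^2+O(\delta^2)\big]=\Gamma(1+O(\delta^2)),\qquad\hat\Gamma\sim\gamma/4.\tag{10}$$

**Erasing the initialization.** Equations (7) and (8) give $\frac d{dt}\|w'\|\le O(M^2\epsilon_1\|w\|)$. Since $\|h(0)\|\le n$, it follows that $\|w\|\le2n^2$ on $[0,t_1]$. On this interval,

$$u=u(0)+o(1/n),\qquad v=v(0)e^{-\rho't}+o(1/n),\qquad\dot u-\dot v=\rho'v+o(1/n).\tag{11}$$

While $u\le v$, we have $h_{-1}=0$ and $\rho t\le3.3q^2$. Put $\tilde h=e^{\rho t}h$. As long as $\|\tilde h-h(0)\|\le1$, homogeneity, Lemma 4.1(c) and (8) bound the speed of $\tilde h$ by

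$$n^{-1/7}+O\big(M^2(\epsilon_1+\epsilon_3e^{4q^2})\big)=o(q^{-7}).$$

So this condition persists, and $\|h\|\le2ne^{-\rho t}$. By (11), $u$ first meets $v$ at a time $t_0<t_1$ with $1.3q^2\le\rho t_0\le3.3q^2$. In particular,

$$t_0=O(q^6),\qquad\|h(t_0)\|\le\epsilon_2 .$$

For $t\in[t_0,t_1]$, write $\theta=t-t_0$. By (11), $\min\{\theta,1\}/n\le h_{-1}\le\theta$.

**The ideal trajectory.** Let $X_0=x$ and $X_l=E_l(X_{l-1})$. By Lemma 4.2, $X_D$ is a positive multiple of $z^\omega$, with $\|X_D\|\ge1/n$. Put $A_{-1}=h_{-1}$, and define scalars $A_l$ by $A_l(t_0)=0$ and

$$\dot A_l=-\rho A_l+\epsilon_1\pi_lA_{l-1}\quad(0\le l<D),\qquad\dot A_D=\hat\Gamma A_D+\epsilon_1\pi_DA_{D-1}.$$

Let $\Sigma_l=(4M\epsilon_1\theta)^{l+1}\theta$. Since $\pi_l\in[1/n,1]$, induction gives

$$\|A_lX_l\|\le\Sigma_l\quad(l<D),\qquad A_l\ge\frac1n\Big(\frac{\epsilon_1}{n^2}\Big)^{l+1}\min\{\theta,1\}^{l+2}\quad(l\le D).\tag{12}$$

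For the lower bound, integrate only over the last $\min\{\theta,1\}$ units of time.

**The intermediate layers.** Let $Z(t)=\max_{[t_0,t]}\|z\|$ and $\Omega_l=\sqrt{\epsilon_1}(\Sigma_l+Z)+\epsilon_2$. We claim that

$$\|h_l-A_lX_l\|\le2\Omega_l\qquad(0\le l<D).\tag{13}$$

Fix $t$. Let $J$ be the maximum of $\|h_l(t')-A_l(t')X_l\|/\Omega_l(t)$ over $0\le l<D$ and $t'\in[t_0,t]$. Then $\|h_l\|\le\Sigma_l+J\Omega_l$ on this interval. Variation of constants in (8) bounds the error in layer $l$ by three contributions:

* The initial error is at most $\epsilon_2\le\Omega_l$.
* The error inherited from layer $l-1$ is at most $\theta\epsilon_1MJ\Omega_{l-1}\le J\Omega_l/4$. It is absent for $l=0$.
* The remainder in (8) contributes $o(1+J)\Omega_l$. This uses $\theta M\epsilon_1^2\Sigma_{l-1}=\epsilon_1\Sigma_l/4$, $\theta M\epsilon_1=o(\sqrt{\epsilon_1})$, $\Sigma_{l+1}\le\Sigma_l$ and $\theta M\epsilon_3n^2=o(\epsilon_2)$.

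Thus $J\le1+J/4+o(1+J)$, which proves (13).

**The last layer.** By (12), $\Sigma_{D-1}\le e^{O(\log^2n)}A_{D-1}$. Combining this with (8) and (13) gives

$$\dot z=\hat\Gamma z+\epsilon_1\pi_DA_{D-1}X_D+\mathcal R,$$

$$\|\mathcal R\|\le\epsilon_1^{1/3}\cdot\epsilon_1\pi_DA_{D-1}\|X_D\|+O(M\epsilon_1)(Z+\epsilon_2)+2\|z\|\mathbf 1\{z\notin\mathcal C_\omega\}.$$

Let $Y=A_D\|X_D\|+\epsilon_2e^{\hat\Gamma\theta}$. Both $e^{-\hat\Gamma\theta}A_D$ and $e^{-\hat\Gamma\theta}Y$ are nondecreasing. Suppose that up to the present time $Z\le3Y$, and that $z\in\mathcal C_\omega$ at all earlier times with $\theta>\epsilon_1$. Variation of constants yields

$$\|z-A_DX_D\|\le\epsilon_2e^{\hat\Gamma\theta}+\big(\epsilon_1^{1/3}+O(q^7M\epsilon_1)+6\epsilon_1\big)Y\le\epsilon_2e^{\hat\Gamma\theta}+2\epsilon_1^{1/3}Y.\tag{14}$$

This improves the first assumption to $Z\le2Y$.

At $\theta=\epsilon_1$, (12) gives $A_D\|X_D\|\ge\epsilon_1^{O(\log n)}\gg\epsilon_2/\epsilon_1$. By monotonicity, the right side of (14) is at most $4\epsilon_1^{1/3}\|A_DX_D\|$ for all $\theta\ge\epsilon_1$. This places $z$ strictly inside $\mathcal C_\omega$. By continuity, both assumptions hold until $t_1$.

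Finally, $Y\le1$ for $\theta\le\epsilon_1$, and afterwards $A_D$ grows at rate at least $\hat\Gamma$. Hence $\|z\|$ reaches $n^2$, inside $\mathcal C_\omega$, by $\theta=O(q^5\log n)$. So $t_1<q^7$, and (11)–(13) give $\|w'(t_1)\|\le10$. $\square$

### D.3 Stage 3: Proof of Proposition 4.6

Return to the original units, and first let $\kappa\ge n^{-2}$. Proposition 4.5 supplies $2q^{25}$ block components, one for each sign and each matched block. Each enters its own open set

$$\mathcal T=\{z\in\mathcal C_\omega,\ \|z\|>n\|w'\|\}.$$

On $\mathcal T$, the coupling term of helper $D$ vanishes by Lemma 4.2(b). The noise function of sample $i$ on this block is therefore $s\eta_i\|z\|^2$ plus a function of $w'$. The constant $\eta_i$ is given by (9), up to a correction $O(M\epsilon_3)$ from the faint types.

So, for arbitrary weights $a_i,b_i$, the direction of $z$ is constant and

$$\frac d{dt}\log\|z\|=\frac sn\sum_i\big(jy_ia_i\eta_i-\tau\mathbf 1\{t\le T_c\}b_i\eta_i^2\big).\tag{15}$$

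Until $T_0$, this rate is $\Gamma(1+O(\delta^2))$ by (10), while $\|w'\|$ grows at rate at most $O(M^2\epsilon_1)$. Since $T_0\le n^2$, every component stays in $\mathcal T$, and

$$\log\|z(T_0)\|\ge-O(\delta^2\Lambda),\qquad\|w'(T_0)\|\le20\sigma_0.\tag{16}$$

Let $T'$ be the smaller of $T^*$ and the first later time at which any component leaves its set. For a fixed sample $i$, average the pair $(jy_i\eta_i,\eta_i^2)$ over the two signs in one block. Up to the faint correction, the result is:

* $(0,1)$ for a helper;
* $(\gamma,1+\gamma^2)$ for an isolated writer;
* $(O(\gamma),1+O(\gamma))$ for a colliding writer.

By item 3 of Lemma C.1, the averages over all components are $\frac\gamma2(1+o(\delta))$ and $(1+\frac{\gamma^2}2)(1+o(\delta))$. We also have $b_i\le2a_i$ and $2\tau(1+\gamma^2/2)\le(1-\delta)\gamma/2$. Hence the average of (15) is at least $s\gamma\delta\,\bar a/3$.

Integrating, and using (4) and (16), gives

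$$s\int_{T_0}^{T'}\bar a\,dt=O\Big(\frac{\delta^2\Lambda}{\gamma\delta}\Big)=O(\gamma^2\Lambda).\tag{17}$$

On a matched block, $\|H_i\|\le2s$. So inside $\mathcal T$, both $\log\|z\|$ and $\log\|w'\|$ change at rate at most $3s\bar a$. By (16) and (17),

$$\log(\|z\|/\|w'\|)\ge\Lambda/2>\log n\qquad\text{on }[T_0,T'].$$

The direction of $z$ has not changed, so no component can leave. Thus $T'=T^*$. Since $s\ge\gamma/8$, (17) proves the first claim.

Now let $\kappa<n^{-2}$. For each $i$, choose a plain block in which it is isolated. Choose a filter of sign $y_i$ whose coordinate $o_{k_i}$ in that block starts with modulus at least $\sigma_0$. Using $b_i\le2a_i$ in (1),

$$\frac d{dt}\log|o_{k_i}|\ge\frac{na_i}8\Big(1-\frac14\Big)-O(M^2\epsilon_3)\,\bar a .$$

The average of these rates over $i$ is at least $n\bar a/16$. By (4), $\int_0^{T^*}\bar a\,dt\le16(\Lambda+q)/n$. $\square$

### D.4 Proof of Theorem 3.2

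Set $T_0=0$ when $\kappa<n^{-2}$.

**Training loss.** Propositions 4.4 and 4.6 give $\int_0^{T^*}\bar a\,dt=o(R\Lambda)$. Hence $\bar a\le\varepsilon$ at some time $t\le R\Lambda/\varepsilon$. Since $\varepsilon\le1/n$, every $|\ell_i'|$ is then at most $1/2$. So $\ell_i=-\log(1-|\ell_i'|)\le2|\ell_i'|\le a_i$, and $L_S\le\varepsilon$.

**Signal.** By (1), the growth rate of $|\langle w_{j,r},\mu\rangle|$ is at most $\frac1n\sum a_i$, where the sum is over the samples containing $\mu$. Its integral up to $T^*$ is at most

$$3T_0/R+\int_{T_0}^{T^*}\bar a\,dt=o(\Lambda).$$

This proves part 2. In particular, the signal patch contributes at most $\sigma_0$ in modulus to any output.

**Test error.** Fix $t\le T^*$ with $L_S\le1/2$. For a block $\mathcal B$ and a type with function $\varphi$, call $\frac1m\sum_{j,r}j\varphi(w_{j,r})$ the *response* of that type. By (4), every response has modulus at most $Me^{2q}$. The faint types therefore contribute $o(1)$ to each output.

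Since $\ell(0.1)>0.64$, at least $n/5$ samples have margin at least $0.1$. Each of them has, in some block, a main type whose response has modulus at least $q^{-39}$. Some block $\mathcal B$ serves at least $n/(5q^{38})$ of these samples.

By item 2 of Lemma C.1, the set of types with such a response in $\mathcal B$ has probability at least

$$\min\Big\{\frac1{2D},\ \frac{n}{10Kq^{38}\log n}\Big\}\ge q^{-63}.$$

Fresh noise has a faint type from this set in $\mathcal B$ with probability at least $1-e^{-q}$. Condition on all the types and on all coefficients except that of the first such faint type. The noise contribution to the output is then uniform on an interval of length at least $\epsilon_3q^{-39}$. Its modulus is at most $\sigma_0$ with probability at most $2\sigma_0q^{39}/\epsilon_3\le1/n$.

Thus, with probability at least $1-2/n$, the noise alone determines the sign of the output. The label is independent of the noise, so the test error is at least $1/2-1/n$. $\square$

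## Appendix E: Analysis for the upper bound

### E.1 Proof of Lemma 4.7

Let $\Pi_i$ project onto the span of the patches of $\phi_i$. Put $|w|_*=\max_i\|\Pi_iw\|$ and $V=\sqrt{P+\log n}$. For a standard Gaussian vector $g$, Gaussian concentration gives $\mathbb E|g|_*\le CV$.

The dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3) states that the Euclidean unit ball is covered by $\exp(C(\mathbb E|g|_*)^2/\varrho^2)$ balls of radius $\varrho$ in $|\cdot|_*$. Taking common refinements gives nested partitions $\mathcal A_k$ of the unit ball, with $\mathcal A_0$ trivial. Their cells have diameter at most $2^{1-k}$, and $\log|\mathcal A_k|\le CV^24^k$.

Let $\phi_i^k(w)$ be the infimum of $\phi_i$ over the cell of $\mathcal A_k$ containing $w$. Then $\phi_i^0=0$. The function $\phi_i$ is convex and its gradient lies in the range of $\Pi_i$, so

$$0\le\phi_i(w)-\phi_i^k(w)\le2^{1-k}\|\nabla\phi_i(w)\|.$$

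Write $\mathcal N(w)^2=\sum_i\|\nabla\phi_i(w)\|^2$. The vector $\Delta^k(w)=(\phi_i^k(w)-\phi_i^{k-1}(w))_i$ takes at most $|\mathcal A_k|$ values and has norm at most $2^{2-k}\mathcal N(w)$. By Hoeffding's inequality and a union bound, with the stated probability,

$$|\langle y,\Delta^k(w)\rangle|\le CV2^k\|\Delta^k(w)\|\le4CV\mathcal N(w)$$

for all $w$ and all $1\le k\le\lceil\log_2n\rceil$. Sum over $k$. The remainder is at most $2\mathcal N(w)/\sqrt n$ by Cauchy–Schwarz. $\square$

### E.2 Proof of Theorem 3.3

Let $c_0=c\kappa$, where $c$ is a small absolute constant. The constant $C$ in the theorem is chosen after $c$. Let $\Xi$ be the Frobenius norm of the part of $W$ orthogonal to $\mu$, and put

$$S_j=\frac1m\sum_r\sigma(\langle w_{j,r},j\mu\rangle),\qquad S_j'=\frac1m\sum_r\sigma(\langle w_{-j,r},j\mu\rangle).$$

With probability at least $1-1/n$, the following all hold: the conclusion of Lemma 4.7; both class frequencies are $1/2+O(c_0)$; $S_j(0),S_j'(0)\in[\sigma_0^2/4,\sigma_0^2]$; and $\Xi(0)\le\sigma_0^{0.9}$. Work until $\Xi$ first reaches $\sigma_0^{1/2}$.

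**Signal.** By (1), $S_j'$ is nonincreasing. Therefore

$$y_if(W,x_i)=S_{y_i}+O(\sigma_0^{1/2}),\qquad\lambda\|\nabla_Wf(W,x_i)\|_F^2=4\kappa S_{y_i}+O(\sigma_0^{1/2}).\tag{18}$$

Since $a_i-\kappa b_i\ge a_i/2\ge|\ell_i'|$, we also have

$$\frac d{dt}\log S_j=\frac2n\sum_{y_i=j}(a_i-\kappa b_i)=\Omega(e^{-S_j}).$$

Until $S_j$ reaches $c_0$, the weights in class $j$ are $1+O(c_0)$. It therefore reaches $c_0$ at a time

$$t_j=\frac{2\Lambda}{1-\kappa}(1+O(c_0)).$$

Let $t_-=\min_jt_j$. Both $S_j$ exceed $\log(2/\varepsilon)$ by a time $T=t_-+O(c_0\Lambda+1/\varepsilon)$. Here we used $\log(1/c_0)\le c_0\Lambda$.

**Noise.** Let $w$ be the unit direction of a filter's noise component. Its logarithmic growth rate is

$$\frac1n\sum_i\Big(jy_ia_i\phi_i(w)-\frac{\kappa b_i}4\|\nabla\phi_i(w)\|^2\Big).$$

Homogeneity gives $\phi_i(w)\le\|\nabla\phi_i(w)\|/2$. Put $g^2=\frac1n\sum_i\|\nabla\phi_i(w)\|^2$. Before $t_-$, Lemma 4.7 and the condition on $n$ bound the rate by

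$$O(c_0)g-\kappa g^2/8\le O(c_0^2/\kappa).$$

After $t_-$, each summand is at most

$$\frac{a_i^2}{4\kappa b_i}=\frac{(1+\lambda\ell_i''\|\nabla_Wf(W,x_i)\|_F^2)^2}{4\kappa}=O(1/\kappa),$$

by (18) and the boundedness of $t\ell''(t)$.

The total increase of $\log\Xi$ up to $T$ is thus $O(c\Lambda+1/(\kappa\varepsilon))\le\Lambda/4$. Hence $\Xi\le\sigma_0^{0.65}$, and the stopping level is not reached before $T$.

At time $T$, (18) gives $L_S\le\varepsilon$. Almost every test point satisfies $yf(W,x)\ge S_y-S_y'-B\Xi^2>0$. $\square$
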